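# A Sharp Bound on Manipulation in the Random Assignment Problem with Convex Constraints on Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic serial mechanism of Bogomolnaia and Moulin (2001) gives an ordinally efficient and envy-free random assignment to agents with unit demands. Fujishige, Sano, and Zhan (2016) extended it to a supply chosen from the base polytope of a matroid. For general supply constraints, Nguyen (2026) showed that no efficient and envy-free mechanism can make the gain from misreporting small for every agent, even in large markets.

In this paper we show that the gain can be made small for all but a bounded number of agents. Let the expected supply of $m$ kinds of goods be confined to an arbitrary compact convex set. Preferences may have ties, and utilities lie in $[0,1]$. We prove that under Nguyen's uniform-budget equilibrium, extended to this setting, at most $3m/\varepsilon^2$ agents at any profile can gain $\varepsilon$ or more by a unilateral misreport. The bound depends neither on the number of agents nor on the constraints. Simultaneous eating admits no such bound. For small $\varepsilon$ and $m\ge\varepsilon^{-2}$, we also prove that no ordinally efficient and envy-free mechanism improves the bound by more than a constant factor.

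**Keywords:** Random assignment, probabilistic serial mechanism, incentives, ordinal efficiency, envy-freeness, convex constraints, variational inequalities

## 1. Introduction

In the random assignment problem, indivisible goods are allocated by lottery, without money, on the basis of reported rankings. The probabilistic serial (PS) mechanism of Bogomolnaia and Moulin [4] lets all agents eat their best available goods at the same speed. It is ordinally efficient, envy-free, and weakly strategy-proof. Fujishige, Sano, and Zhan [10] let the mechanism choose the set of goods as well, from the bases of a matroid, and all three properties survive [10, 11].

Eating procedures have since been defined under much more general constraints (see, e.g., [17, 3, 1], and the earlier paper [5]). What is lost is control over incentives. Ties in preferences already make the three properties incompatible [12], and Example 1 below has four goods and lets half of the agents each gain a constant by misreporting, however many agents there are.

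Several incentive guarantees are known for large markets. Kojima and Manea [13] assume fixed and large capacities. Azevedo and Budish [2] average over reports drawn independently from a fixed distribution of full support. Nguyen, Teytelboym, and Vardi [18] obtain a stronger incentive property with efficiency holding asymptotically. Echenique, Erlanson, and Vakarova [7] treat profiles close to a reference economy known to the designer.

The closest work is that of Nguyen [16]. For strict preferences and a downward-closed polytope of expected supplies, he introduced the *uniform-budget equilibrium*. He proved that it is unique, efficient, and envy-free, and that it agrees with PS on polymatroids. Under a geometric condition on the edges of the polytope, it makes truthful reporting optimal for any given strict utility once the polytope is scaled up enough. He also showed that, without conditions on supply, every efficient and envy-free mechanism can leave some agent a gain that does not vanish.

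In this paper we ask how many such agents there can be. We study Nguyen's mechanism, extended to weak preferences and to an arbitrary compact convex set of expected supplies. For $m$ kinds of goods and utilities in $[0,1]$, we show that the following hold at every profile.

- At most $3m/\varepsilon^2$ agents can gain $\varepsilon$ or more by a unilateral misreport. The average gain of $n$ agents is at most $\sqrt{3m/n}$.
- The gains of all agents whose utilities for distinct goods differ by at least $\gamma$ add up to at most $m/\gamma$.
- If the supplies form a polytope with a fixed constraint matrix, then truth is an exact best response for all but boundedly many of the latter agents. The bound depends only on the matrix and $\gamma$.

We then show that the first two bounds are optimal up to constant factors among all ordinally efficient and envy-free mechanisms, for small $\varepsilon$, $\gamma=\varepsilon/5$, and $m\ge\varepsilon^{-2}$.

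The bounds are informative when there are many more agents than kinds of goods. The exceptional agents depend on the profile, so these are not statements about dominant strategies. As in [16], the constraint binds the expected supply. A realized supply may differ from it by less than one unit of each good.

The main tool is Lemma 4.3. One misreport changes the whole assignment by a bounded amount in a Euclidean norm, but different agents may change it in different directions. The lemma compares all these changes with a single auxiliary eating process. It was suggested by Foster's theorem [8], which bounds a sum of effective resistances by the number of vertices of a network.

Section 2 fixes the notation. Section 3 describes the mechanism and its basic properties. We prove the upper bounds in Section 4 and the lower bound in Section 5. Section 6 treats lotteries and computation, and Section 7 lists some open questions.

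## 2. Definitions and Preliminaries

Let $N$ be a set of $n$ agents and $E$ a set of $m$ goods, each of which may be supplied in many copies. We write $\chi_e$ for the unit vector of $e$ and put $x(X)=\sum_{e\in X}x(e)$ for $x\in\mathbb R^E$ and $X\subseteq E$. A *lottery* is a probability vector on $E$.

Agent $i$ has a complete and transitive preference $\succeq_i$ on $E$, with strict part $\succ_i$ and set of indifference classes $\mathcal C_i$. The sets
$$U_i(e)=\{f\in E\mid f\succeq_i e\}\qquad(e\in E)$$
are her *upper sets*.

A *supply set* is a nonempty compact convex set
$$\Omega\subseteq\{x\in\mathbb R^E_{\ge0}\mid x(E)=n\}.$$
The base polytope of a matroid of rank $n$ is an example. So is any nonempty set cut out of this simplex by budgets, upper and lower quotas, or ratio constraints.

Receiving nothing, if allowed, is represented by a *null good* $z\in E$, which is counted in $m$. We say that $\Omega$ has *free disposal* if there is a null good and $\Omega$ is closed under moving supply from any good to $z$. Free disposal is assumed only where stated.

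For an $N\times E$ matrix $P$ with rows $P_i$, put $x_P=\sum_iP_i$. We call $P$ a *random assignment* if its rows are lotteries and $x_P\in\Omega$. Agent $i$ *holds* $e$ if $P(i,e)>0$. Following [4], a random assignment $P$ is

- *ordinally efficient* if no random assignment $Q$ satisfies $Q_i(U)\ge P_i(U)$ for all $i$ and all upper sets $U$ of $i$, with at least one strict inequality;
- *envy-free* if $P_i(U)\ge P_j(U)$ for all $i,j$ and all upper sets $U$ of $i$.

A *mechanism* for $(N,E,\Omega)$ maps preference profiles to random assignments. A *utility* of agent $i$ is a function $u_i:E\to[0,1]$ with $u_i(e)\ge u_i(f)$ whenever $e\succeq_if$. Utilities are not reported. If $P$ is the outcome at a given profile, the *gain* of agent $i$ is
$$g_i=\max_{P'}\ \langle u_i,P'_i-P_i\rangle\ \ge 0,\tag{2.1}$$
where $P'$ ranges over the outcomes of all reports of $i$, the other reports being fixed.

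For $\gamma>0$ we call $u_i$ *$\gamma$-separated* if $|u_i(e)-u_i(f)|\ge\gamma$ for all distinct $e,f$. When $\Omega$ has free disposal, we waive this requirement for pairs of goods that are both strictly worse than $z$.

## 3. Random Assignment

For strict preferences and polytopes with free disposal, the mechanism of this section and the properties in Proposition 3.3 are due to Nguyen [16], building on the random incomes of [18]. We give short proofs in the generality that we need.

### 3.1. Equilibria

For $v\in\mathbb R^E$ define
$$(\Gamma_iv)(e)=v(U_i(e)),\qquad \|v\|_i^2=\sum_{C\in\mathcal C_i}v(C)^2 .$$
Summing over pairs of indifference classes gives
$$\langle\Gamma_iv,v\rangle=\tfrac12\big(v(E)^2+\|v\|_i^2\big).\tag{3.1}$$
We call a random assignment $P$ an *equilibrium* if
$$\sum_{i\in N}\langle\Gamma_iP_i,\,Q_i-P_i\rangle\ge0\qquad\text{for every random assignment }Q.\tag{3.2}$$
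In words, the choice $Q=P$ maximizes the expected number of agents who strictly prefer a draw from $Q_i$ to an independent draw from $P_i$.

The random assignments form a nonempty compact convex set. Map $P$ to the Euclidean projection of $(P_i-\Gamma_iP_i)_{i\in N}$ onto this set. By Brouwer's theorem this map has a fixed point, and a fixed point satisfies (3.2). An *equilibrium mechanism* is any mechanism that selects an equilibrium at each profile.

A *cutoff vector* is a vector $\tau\in\mathbb R^E$ with $\max_e\tau(e)=1$. Its entries may be negative. A lottery $p$ is a *demand* of agent $i$ at $\tau$ if
$$p(U_i(e))\ge\tau(e)\quad(\forall e\in E),\quad\text{with equality whenever }p(e)>0.\tag{3.3}$$
For such $p$ and any lottery $q$ we have
$$\langle\Gamma_ip,q-p\rangle\ge\langle\tau,q-p\rangle.\tag{3.4}$$

**Lemma 3.1:** *Every agent has a demand at every cutoff vector $\tau$. Every demand $p$ is the distribution of a step function $e(t)$ of a uniform $t\in(0,1]$, where $e(t)$ is one of her best goods in $\{e\mid\tau(e)\ge t\}$. Moreover,*
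$$p(X)\le\max\big(\{0\}\cup\{\tau(e)\mid e\in X\}\big)\qquad(\forall X\subseteq E),\tag{3.5}$$
*with equality if $X$ is one of her upper sets.*

(Proof) For each $t$ choose, among the best goods in $\{e\mid\tau(e)\ge t\}$, one with the largest cutoff, breaking remaining ties in a fixed way. The chosen good lies in $U_i(e)$ exactly when $t\le\max_{f\in U_i(e)}\tau(f)$. If $e$ is ever chosen, this maximum is $\tau(e)$. Hence the resulting lottery satisfies (3.3).

Given any demand $p$, list the goods from best to worst and give them consecutive left-open subintervals of $(0,1]$ of lengths $p(e)$. This defines $e(t)$. We have $t\le p(U_i(e(t)))=\tau(e(t))$, whereas $f\succ_ie(t)$ implies $\tau(f)\le p(U_i(f))<t$. Inequality (3.5) follows from $t\le\tau(e(t))$. The reverse inequality for upper sets follows from (3.3). □

**Lemma 3.2:** *A random assignment $P$ is an equilibrium if and only if there is a cutoff vector $\tau$ such that each $P_i$ is a demand of $i$ at $\tau$ and $x_P$ minimizes $\langle\tau,\cdot\rangle$ over $\Omega$.*

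(Proof) "If" part: Sum (3.4) over the agents.

"Only if" part: Put $\ell(Q)=\sum_i\langle\Gamma_iP_i,Q_i\rangle$. Let $Q$ be any matrix whose rows are lotteries, and let $x\in\Omega$. By moving a total mass of $\frac12\|x_Q-x\|_1$ within rows, we can turn $Q$ into a random assignment with supply $x$. The coefficients of $\ell$ lie in $[0,1]$, so (3.2) gives $\ell(Q)+\|x_Q-x\|_1\ge\ell(P)$. By the minimax theorem there is $\tau\in[-1,1]^E$ with
$$\ell(Q)-\langle\tau,x_Q-x\rangle\ge\ell(P)\qquad\text{for all such }Q\text{ and }x.$$
Taking $Q=P$ shows that $x_P$ minimizes $\langle\tau,\cdot\rangle$. Taking $x=x_P$ shows that $P_i$ is supported on the minimizers of $\Gamma_iP_i-\tau$. Let $\alpha_i$ be the minimum value. Then
$$\tau(e)\le P_i(U_i(e))-\alpha_i\le1-\alpha_i,$$
with equality throughout for a worst good held by $i$. Thus $\alpha_i=1-\max_e\tau(e)$ for all $i$. Adding this constant to every entry of $\tau$ gives (3.3), and it does not change the minimizers over $\Omega$. □

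With prices $1-\tau(e)$ and a uniformly distributed budget $1-t$, these are the conditions of the uniform-budget equilibrium in [16].

### 3.2. Ordinal efficiency and envy-freeness

**Proposition 3.3:** *Every equilibrium is ordinally efficient and envy-free. All equilibria give each agent the same probability of each of her indifference classes.*

(Proof) Let $P$ be an equilibrium. Envy-freeness follows from Lemma 3.2 and (3.5).

Suppose that a random assignment $Q$ satisfies
$$\sum_i\langle\Gamma_iQ_i,Q_i-P_i\rangle\le0.\tag{3.6}$$
Subtracting (3.2) and using (3.1), we get $\|Q_i-P_i\|_i=0$ for all $i$. Now (3.6) holds if $Q$ is another equilibrium. It also holds if $Q_i(U)\ge P_i(U)$ for all $i$ and all upper sets $U$ of $i$, because $1-\Gamma_iQ_i$ is a utility of $i$. This proves the remaining claims. □

### 3.3. Relation to simultaneous eating

Suppose that preferences are strict and $\Omega$ is the base polytope of a matroid or polymatroid. Let $\tau(e)$ be the time at which the procedure of [10, 11] removes $e$. Each agent eats her demand at $\tau$. The sets $\{e\mid\tau(e)\le t\}$ are tight for the final supply, which therefore minimizes $\langle\tau,\cdot\rangle$ by the optimality criterion of the greedy algorithm [9]. So the equilibrium is the extended PS solution.

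For other supply sets the two rules differ, and eating can be manipulated by a constant fraction of the agents.

**Example 1:** Let $k\ge4$ be even, $n=2k$, and $E=\{a,b,c,z\}$. Let $\Omega$ be given by
$$x(a)+x(b)\le 3k/2,\qquad x(b)+k\,x(c)\le k.$$
There are $k$ agents with $a\succ c\succ z\succ b$ and utilities $1,\,0.9,\,0.1,\,0$ in this order. The other $k$ agents rank $b$ first and $z$ second. Until time $1$, each agent eats her best good that occurs in no tight constraint.

Under truthful reports the first constraint becomes tight at time $3/4$. Each agent of the first kind gets $3/4$ of $a$ and $1/(4k)$ of $c$, and her utility is $0.775+0.2/k$.

Suppose one of them reports $c\succ a\succ z\succ b$. Then the second constraint becomes tight at time $1/2$ and stops the consumption of $b$. Good $a$ now lasts until time $1$, so she gets $1/2$ of $c$ and $1/2$ of $a$, with utility $0.95$. Hence $n/2$ agents each have a gain of at least $1/8$.

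## 4. Gains from Misreporting

Our main result is the following.

**Theorem 4.1:** *For any supply set, any equilibrium mechanism, any profile, and any utilities, the following two statements hold.*

1. *For every $S\subseteq N$ we have $\sum_{i\in S}g_i\le\sqrt{3m|S|}$. In particular, for every $\varepsilon>0$ at most $3m/\varepsilon^2$ agents have $g_i\ge\varepsilon$.*
2. *If all agents in $S$ have $\gamma$-separated utilities, then $\sum_{i\in S}g_i\le m/\gamma$.*

### 4.1. The effect of one misreport

Let $P$ be the truthful outcome. Let $P'$ be the outcome when agent $i$ changes her report, and let $\tau'$ be a cutoff vector for $P'$ as in Lemma 3.2. The symbols $U_j$, $\Gamma_j$, and $\|\cdot\|_j$ always refer to the true preferences.

Define $\hat P$ by replacing row $i$ of $P'$ with a demand at $\tau'$ for her true preference. Then every row of $\hat P$ is a true demand at $\tau'$, although $x_{\hat P}$ need not lie in $\Omega$. Let $e'(t)$ and $\hat e(t)$ represent $P'_i$ and $\hat P_i$ as in Lemma 3.1, and put
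$$\delta=\Pr[\hat e(t)\ne e'(t)],\qquad \eta=\max_U\big(\hat P_i(U)-P_i(U)\big),\qquad W=\sum_{j\in N}\|\hat P_j-P_j\|_j^2,$$
where $U$ ranges over the upper sets of $i$. Note that $\eta\ge0$, since $E$ is an upper set.

The nonempty sets $\{e\mid u_i(e)>s\}$ are upper sets, so $\langle u_i,\hat P_i-P_i\rangle\le\eta$. Also $\hat e(t)\succeq_ie'(t)$ for every $t$, because $\tau'(e'(t))\ge t$. Hence, as in [16, Lemma 3.1],
$$\langle u_i,P'_i-P_i\rangle\le\begin{cases}\eta&\text{always},\\ \eta-\gamma\delta&\text{if }u_i\text{ is }\gamma\text{-separated}.\end{cases}\tag{4.1}$$

The pairs waived under free disposal do not occur here. Indeed, some good held in $P'$ has cutoff $1$, and its supply can be moved to $z$. The minimality of $x_{P'}$ then gives $\tau'(z)=1$, so that $\hat e(t)\succeq_iz$ for every $t$.

The next lemma is a standard perturbation argument for monotone variational inequalities.

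**Lemma 4.2:** *We have $W\le\min\{3,\,4\delta\}$.*

(Proof) Inequality (3.2) with $Q=P'$ gives
$$\sum_j\langle\Gamma_jP_j,\hat P_j-P_j\rangle\ge\langle\Gamma_iP_i,\hat P_i-P'_i\rangle .$$
Inequality (3.4) and $\langle\tau',x_{P'}-x_P\rangle\le0$ give
$$\sum_j\langle\Gamma_j\hat P_j,\hat P_j-P_j\rangle\le\langle\tau',x_{\hat P}-x_P\rangle\le\langle\tau',\hat P_i-P'_i\rangle .$$
Subtracting and using (3.1), we obtain
$$\frac W2\le\int_0^1\Big(\tau'(\hat e(t))-\tau'(e'(t))+(\Gamma_iP_i)(e'(t))-(\Gamma_iP_i)(\hat e(t))\Big)\,dt .$$
The integrand vanishes when $\hat e(t)=e'(t)$, and it is always at most $(1-t)+1$. Hence $W/2\le\min\{3/2,\,2\delta\}$. □

### 4.2. A comparison with an eating process

In the following lemma the numbers $y_j$ are chosen before the cutoff vector. This allows us to use them for the misreports of all agents at once.

**Lemma 4.3:** *Let $P$ be a matrix whose rows are lotteries, let $S\subseteq N$, let $V_j$ be an upper set of $j$ for each $j\in S$, and let $\xi>0$. There are numbers $y_j\ge0$ $(j\in S)$ with $\sum_{j\in S}y_j\le m\xi$ that have the following property. For every cutoff vector $\tau$ and every matrix $R$ whose rows are the agents' demands at $\tau$,*
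$$R_i(V_i)-P_i(V_i)\le y_i+\frac1{4\xi}\sum_{j\in S}\|R_j-P_j\|_j^2\qquad(\forall i\in S).\tag{4.2}$$

(Proof) Put a stock of $\xi$ units on each good of $E^*=\bigcup_{j\in S}V_j$. All agents of $S$ start at time $0$. Agent $j$ visits her indifference classes contained in $V_j$ from best to worst. On arriving at a class $C$, at a time denoted by $a_j(C)$, she does the following.

1. She waits for $P_j(C)$ units of time.
2. She eats at unit speed from the remaining stocks of $C$, one good at a time in a fixed order, and leaves when no stock of $C$ remains.

Let $y_j(e)$ be the amount of $e$ that $j$ eats, and put $y_j=\sum_ey_j(e)$. Every stock is eaten up, so
$$\sum_{j\in S}y_j(e)=\xi\qquad(\forall e\in E^*),\tag{4.3}$$
and $\sum_jy_j\le m\xi$. Let $\sigma(e)$ be the time at which the stock of $e$ runs out. Agent $j$ finishes at time $P_j(V_j)+y_j$, whence
$$\sigma(e)\le P_j(V_j)+y_j\qquad(\forall e\in V_j).\tag{4.4}$$

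Now let $\tau$ and $R$ be given. Number the goods of $E^*$ as $e_1,\dots,e_r$ in nondecreasing order of $\sigma$. Define
$$H_0=0,\qquad H_k=\max\{H_{k-1},\ \tau(e_k)-\sigma(e_k)\},\qquad d(e_k)=H_k-H_{k-1}.$$
Then $\tau(e_k)\le\sigma(e_k)+H_k$, with equality if $d(e_k)>0$. By (3.5) and (4.4) we have $R_i(V_i)\le P_i(V_i)+y_i+H_r$. So it suffices to show
$$4\xi H_r\le\sum_{j\in S}\|R_j-P_j\|_j^2.\tag{4.5}$$

We claim that for each $j\in S$ and each of her classes $C\subseteq V_j$,
$$\big(R_j(C)-P_j(C)\big)^2\ge4\sum_{e\in C}y_j(e)\,d(e).\tag{4.6}$$
Let $X=\{e\in C\mid y_j(e)>0,\ d(e)>0\}$. We may assume $X\neq\emptyset$. Let $e_p$ and $e_q$ be its first and last elements in our numbering, and let $C^+$ be the set of goods that $j$ strictly prefers to those of $C$.

Every $f\in C^+$ satisfies $\sigma(f)\le a_j(C)<\sigma(e_p)$. Thus $f$ precedes $e_p$, and $\tau(f)\le a_j(C)+H_{p-1}$. By (3.5),
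$$R_j(C^+)\le a_j(C)+H_{p-1}.$$
Agent $j$ eats the amount $y_j(X)=\sum_{e\in X}y_j(e)$ after her wait at $C$ and no later than time $\sigma(e_q)$. Therefore (3.3) gives
$$R_j(C^+\cup C)\ge\tau(e_q)=\sigma(e_q)+H_q\ge a_j(C)+P_j(C)+y_j(X)+H_q .$$
Subtracting, we get
$$R_j(C)-P_j(C)\ge y_j(X)+H_q-H_{p-1}\ge y_j(X)+d(X)>0.$$
The square of $y_j(X)+d(X)$ is at least $4y_j(X)d(X)$, which proves (4.6).

Summing (4.6) over all $j$ and $C$ and using (4.3), we obtain (4.5). □

(Proof of Theorem 4.1) We may assume $S\ne\emptyset$. For each $i\in S$ fix a report attaining $g_i$. Let $\hat P^{(i)}$, $\delta_i$, $\eta_i$, and $W_i$ be the corresponding objects of Section 4.1, and let $V_i$ be an upper set attaining $\eta_i$. Take the numbers $y_i$ of Lemma 4.3 for these sets. Using (4.2) for agent $i$ with $R=\hat P^{(i)}$, we get
$$\eta_i\le y_i+\frac{W_i}{4\xi}\qquad(\forall i\in S).\tag{4.7}$$
With $\xi=\sqrt{3|S|/(4m)}$, Lemma 4.2 yields
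$$\sum_{i\in S}\eta_i\le m\xi+\frac{3|S|}{4\xi}=\sqrt{3m|S|}.\tag{4.8}$$
Together with (4.1) this proves the first inequality of the theorem. For $S=\{i\mid g_i\ge\varepsilon\}$ it gives $\varepsilon|S|\le\sqrt{3m|S|}$, that is, $|S|\le3m/\varepsilon^2$.

For the second statement take $\xi=1/\gamma$. Lemma 4.2 and (4.7) give $\eta_i\le y_i+\gamma\delta_i$. Hence $g_i\le y_i$ by (4.1), and $\sum_{i\in S}g_i\le m/\gamma$. □

### 4.3. Exact best responses

Suppose that $\Omega=\{x\mid Ax\le b\}$, where the system includes $x\ge0$ and $x(E)=n$. Let $\mathcal V$ consist of the rows of $A$, the unit vectors, and their negatives.

By Carathéodory's theorem, a vector $\zeta$ in the cone generated by a set $\mathcal V'\subseteq\mathcal V$ is a nonnegative combination $\sum_v\lambda_vv$ of linearly independent members of $\mathcal V'$. There are finitely many independent subsets of $\mathcal V$. Hence there is a constant $\kappa$, depending only on $A$, such that every such combination satisfies
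$$\sum_v\lambda_v\|v\|_\infty\le\kappa\|\zeta\|_\infty.\tag{4.9}$$

**Theorem 4.4:** *For such $\Omega$, any equilibrium mechanism, and any profile, at most $\kappa^2m^3/\gamma^2$ agents with $\gamma$-separated utilities have a positive gain. The bound does not depend on $b$ or $n$.*

(Proof) Consider one misreport, in the notation of Section 4.1. The entries of $\hat P_j-P_j$ sum to zero, so the Cauchy–Schwarz inequality gives
$$|\hat P_j(U)-P_j(U)|\le\tfrac12\sqrt m\,\|\hat P_j-P_j\|_j\tag{4.10}$$
for every upper set $U$ of $j$. We first show that
$$W\le4\kappa^2m\delta^2.\tag{4.11}$$

Let $\tau$ be a cutoff vector for $P$, and put $\bar\tau(e)=\min_jP_j(U_j(e))$ and $\hat\tau(e)=\min_j\hat P_j(U_j(e))$. By (3.3), we have $\bar\tau\ge\tau$ with equality where $x_P$ is positive, and $\hat\tau\ge\tau'$ with equality where $x_{\hat P}$ is positive. The rows of $P$ and $\hat P$ are demands at $\bar\tau$ and $\hat\tau$, respectively. Put $\zeta=\hat\tau-\bar\tau$. From (3.1), (3.4), and (4.10) we get
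$$W/2\le\langle\zeta,x_{\hat P}-x_P\rangle,\qquad\|\zeta\|_\infty\le\tfrac12\sqrt{mW}.$$

Write $\zeta=(\hat\tau-\tau')+(\tau-\bar\tau)+\tau'-\tau$, and apply linear programming duality to the last two terms. This shows that $\zeta$ lies in the cone generated by the following vectors:

- $\chi_e$ with $x_{\hat P}(e)=0$, and $-\chi_e$ with $x_P(e)=0$;
- the negatives of the rows of $A$ that are tight at $x_{P'}$, and the rows that are tight at $x_P$.

A vector $v$ of the first kind has $\langle v,x_{\hat P}-x_P\rangle\le0$. One of the second kind has $\langle v,x_{P'}-x_P\rangle\le0$. Since $\|x_{\hat P}-x_{P'}\|_1\le2\delta$, all of them satisfy $\langle v,x_{\hat P}-x_P\rangle\le2\delta\|v\|_\infty$. By (4.9), $W/2\le\delta\kappa\sqrt{mW}$, which proves (4.11).

Now suppose that $u_i$ is $\gamma$-separated and the misreport is profitable. Then $\eta>\gamma\delta$ by (4.1). Applying (3.5) to an upper set attaining $\eta$, we find a good $e$ with $\tau'(e)\ge P_i(U_i(e))+\eta$. Attach $i$ to $e$.

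Every agent $j$ with $P_j(U_j(e))\le P_i(U_i(e))$ satisfies $\hat P_j(U_j(e))-P_j(U_j(e))\ge\eta$. By (4.10) and (4.11) there are at most $mW/(4\eta^2)\le\kappa^2m^2/\gamma^2$ such agents. Apply this to the agent attached to $e$ for whom $P_i(U_i(e))$ is largest. It follows that at most $\kappa^2m^2/\gamma^2$ agents are attached to each good. □

## 5. A Lower Bound for All Efficient and Envy-Free Mechanisms

**Theorem 5.1:** *There are constants $c_0,\varepsilon_0>0$ such that the following holds whenever $0<\varepsilon\le\varepsilon_0$ and $m\ge\varepsilon^{-2}$. There exist a set of agents, a supply set on $m$ goods that is an integral polytope with free disposal, a strict profile, and utilities, such that under every ordinally efficient and envy-free mechanism at least $c_0m/\varepsilon^2$ agents with $(\varepsilon/5)$-separated utilities have $g_i\ge\varepsilon$. Only strict reports are used.*

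With $\gamma=\varepsilon/5$, the gains of these agents add up to at least $(c_0/5)\,m/\gamma$. So both parts of Theorem 4.1 are sharp up to constant factors in this range.

### 5.1. Supporting prices

We use a form of the ordinal efficiency welfare theorem [15, 6].

**Lemma 5.2:** *Let $\Omega$ be a polytope and $P$ an ordinally efficient random assignment. There is $p\in\mathbb R^E$ such that $x_P$ maximizes $\langle p,\cdot\rangle$ over $\Omega$, and $p(e)>p(f)$ whenever some agent holds $f$ and strictly prefers $e$.*

(Proof) Let $D$ be the set of vectors $\chi_e-\chi_f$ for such pairs. Let $K$ be the polyhedral cone generated by $\Omega-x_P$. If a convex combination of members of $D$ lay in $K$, then making the corresponding small transfers within rows would contradict ordinal efficiency. So the convex hull of $D$ is disjoint from $K$, and some linear function is positive on $D$ and nonpositive on $K$. □

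### 5.2. The instance

The instance consists of identical disjoint blocks that share only the null good $z$. In a block, $2L$ groups of agents consume long chains of goods. One misreport delays a group $r$ and advances a group $s$, and this forces extra supply of a good $a^{rs}$ specific to that pair. Thus $O(L^2)$ goods serve $L^2$ groups of manipulators, each of size $\Theta(L^2)$.

Let $L$ be a large integer, $k=100L^2$, and $\omega=L/k=1/(100L)$. The indices $r,s$ range over $1,\dots,L$.

**Goods.** A block has

- goods $h_0,\dots,h_L$;
- *long chains* $(v^r_1,\dots,v^r_L,v^r_*)$ and $(w^s_1,\dots,w^s_L,w^s_*)$;
- goods $a^{rs}$ and $c^{rs}$.

These are fewer than $5L^2$ goods. We regard each $h_l$ and each $a^{rs}$ as a chain of length one. The goods $c^{rs}$ belong to no chain. For a good $e$ in a chain, $\pi(e)$ denotes the initial segment of the chain that ends at $e$.

Define *target times* by
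$$t^0(h_l)=\frac12+\frac l{4L},\qquad t^0(v^r_l)=t^0(w^s_l)=\frac12+\frac{2l-1}{8L},$$
$$t^0(v^r_*)=\tfrac34-0.1\omega,\qquad t^0(a^{rs})=\tfrac34+0.02\omega,\qquad t^0(w^s_*)=\tfrac34+0.1\omega .$$
Note that $1/(8L)=12.5\omega$.

The following pairs of goods are called *linked*: each of $v^r_l$ and $w^s_l$ $(1\le l\le L)$ with each of $h_{l-1}$ and $h_l$, and the pairs
$$\{v^r_*,w^s_*\},\quad\{v^r_*,a^{rs}\},\quad\{w^s_*,h_L\},\quad\{a^{rs},h_0\},\quad\{a^{rs},h_L\}.$$
At most $4L$ linked pairs meet any one long chain.

**Agents.** Each agent ranks a *list* of goods first, then $z$, and then all other goods in any strict order. A block has the following agents.

1. For each long chain, $k$ agents whose list is that chain.
2. For each $h_l$, $L^6$ agents with list $(h_l)$. For $l=L$ the list continues with all the goods $c^{rs}$ in a fixed order.
3. For each linked pair $\{e,f\}$, two *linking agents*, whose lists are the concatenations $\pi(e)\pi(f)$ and $\pi(f)\pi(e)$.
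4. For each $(r,s)$, $k$ *candidates* with list $(a^{rs},h_0,h_L,c^{rs})$.

Let $n(e)$ be the number of agents whose list begins with $\pi(e)$. Then $n(h_l)=L^6+O(L^2)$, and $k\le n(e)\le k+4L$ for every other good in a chain.

**Supply.** Put $x^0(c^{rs})=0$. Going along each chain, choose integers $x^0(e)$ such that
$$\Big|\sum_{f\in\pi(e)}\frac{x^0(f)}{n(f)}-t^0(e)\Big|\le\frac1k .\tag{5.1}$$
Consecutive targets on a chain differ by at least $12.4\omega$, so $x^0(e)\ge12L$. The total supply of a chain is less than the number of agents whose lists begin in it. We may therefore choose $x^0(z)\ge0$ so that $x^0(E)=n$.

Define
$$\varphi^{rs}=2\chi_{c^{rs}}-\chi_{h_0}-\chi_{h_L}+\sum_{l=1}^L(\chi_{v^r_l}-\chi_{w^s_l}),\qquad
\psi^{rs}=\chi_{a^{rs}}-\chi_{h_L}+\chi_{w^s_*}-\chi_{v^r_*}.$$
Let $\Omega_0$ consist of the vectors
$$x^0+\sum_{r,s}\lambda_{rs}\varphi^{rs}+L\sum_{r,s}\mu_{rs}\psi^{rs},\qquad\lambda,\mu\ge0,\quad\sum_{r,s}\lambda_{rs}\le1,\quad\sum_{r,s}\mu_{rs}\le2,\tag{5.2}$$
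where each block has its own $\lambda$ and $\mu$. These vectors are nonnegative. Let $\Omega$ be the set obtained from $\Omega_0$ by allowing supply to be moved to $z$. It is an integral polytope with free disposal.

### 5.3. Proof of the lower bound

**Lemma 5.3:** *Let $L$ be sufficiently large. Under every ordinally efficient and envy-free mechanism, a candidate of $(r,s)$ holds only $a^{rs}$ and $z$ at the true profile. If she reports the list $(c^{rs},h_0,a^{rs})$, then the probability that she receives a good of her true list rises by at least $0.03\omega$, and otherwise she receives $z$.*

(Proof) We may assume $(r,s)=(1,1)$. Let $P$ be any ordinally efficient and envy-free random assignment for either the true profile or the profile with this misreport. Take $p$ from Lemma 5.2. All error terms below refer to $L\to\infty$ and are uniform in $P$.

*Step 1: No supply is discarded.* By free disposal, every good $f$ that is held has $p(f)\ge p(z)$. So no agent holds a good that she ranks below $z$.

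Each good $e$ of a block lies in an initial segment of a list that is shared by more agents than the largest possible supply of the segment. For this, use the full lists of the agents of kinds 1 and 2, and the segments $(a^{rs})$. One of these agents holds a good $f$ ranked below $e$, so $p(e)>p(f)\ge p(z)$. Consequently $x_P\in\Omega_0$.

Write $x_P$ as in (5.2) on the candidate's block. Since $x_P$ maximizes $\langle p,\cdot\rangle$,
$$\lambda_{rs}>0\ \Rightarrow\ \langle p,\varphi^{rs}\rangle\ge0,\qquad\langle p,\varphi^{11}\rangle>0\ \Rightarrow\ \sum\lambda_{rs}=1,\tag{5.3}$$
$$\mu_{rs}>0\ \Rightarrow\ \langle p,\psi^{rs}\rangle\ge0,\qquad\langle p,\psi^{11}\rangle>0\ \Rightarrow\ \sum\mu_{rs}=2.\tag{5.4}$$

*Step 2: Times.* By envy-freeness, all agents whose reported lists begin with $\pi(e)$ have the same probability $T(e)$ of $\pi(e)$. Let $e^-$ be the predecessor of $e$ in its chain, with $T(e^-)=0$ if there is none. Define $q(e)$ by
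$$x_P(e)=n(e)\big(T(e)-T(e^-)\big)+q(e).\tag{5.5}$$
Then $q(e)$ is the amount of $e$ held by the other agents, up to an error of at most $1$ for $e=a^{11}$ caused by the misreport.

We have $q(h_l)=O(L^4)$ and $|q(a^{rs})|\le4$. So (5.1), (5.2), and (5.5) give
$$T(h_l)=t^0(h_l)+o(\omega),\qquad T(a^{rs})=t^0(a^{rs})+\mu_{rs}\omega+o(\omega).\tag{5.6}$$
On a long chain the values $q(e)$ are nonnegative and sum to at most $4L$, and the values $|x_P(e)-x^0(e)|$ sum to at most $3L$. Hence $|T(e)-t^0(e)|\le8\omega$ there. Moreover $x_P(e)>q(e)$, so the agents of kind 1 hold every good of their chain. Thus $p$ decreases along each chain.

Consider a linked pair $\{e,f\}$. Its two linking agents have the same probability $T^*$ of their common upper set $\pi(e)\cup\pi(f)$. The first holds $T^*-T(e)$ of $\pi(f)$, and the second holds $T^*-T(f)$ of $\pi(e)$. If both amounts were positive, Lemma 5.2 would give contradictory price inequalities. Therefore
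$$T^*=\max\{T(e),T(f)\}.\tag{5.7}$$
If $T(e)<T(f)$, the first agent holds some $f'\in\pi(f)$, and $p(e)>p(f')\ge p(f)$. We conclude that
$$\{e,f\}\text{ linked and }T(e)<T(f)\ \Longrightarrow\ p(e)>p(f).\tag{5.8}$$

Every linked pair that meets a long chain has $|T(e)-T(f)|=O(\omega)$. By (5.7), the values $q(e)$ on a long chain therefore sum to only $4L\cdot O(\omega)=O(1)$. Put $\theta(e)=(T(e)-3/4)/\omega$. Dividing (5.5) by $n(e)$ and summing along each chain, we now obtain
$$\begin{aligned}\theta(h_L)&=o(1),&\theta(v^r_*)&=-0.1+\textstyle\sum_s(\lambda_{rs}-\mu_{rs})+o(1),\\ \theta(a^{rs})&=0.02+\mu_{rs}+o(1),\quad&\theta(w^s_*)&=0.1-\textstyle\sum_r(\lambda_{rs}-\mu_{rs})+o(1).\end{aligned}\tag{5.9}$$

*Step 3: Prices.* Since $8\omega+o(\omega)<12.5\omega$, both $T(v^r_l)$ and $T(w^s_l)$ lie strictly between $T(h_{l-1})$ and $T(h_l)$. By (5.8), their prices lie strictly between $p(h_l)$ and $p(h_{l-1})$. Summing over $l$ gives
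$$\Big|\sum_l\big(p(v^r_l)-p(w^s_l)\big)\Big|<p(h_0)-p(h_L),$$
and hence
$$2\big(p(c^{rs})-p(h_0)\big)<\langle p,\varphi^{rs}\rangle<2\big(p(c^{rs})-p(h_L)\big).\tag{5.10}$$

If $\lambda_{rs}>0$, someone holds $c^{rs}$. Every truthful agent who lists $c^{rs}$ prefers $h_L$ to it, so by (5.3) and (5.10) the holder is not truthful. Thus all $\lambda_{rs}$ vanish, except possibly $\lambda_{11}$ after the misreport.

By (5.6) and (5.8), both $p(h_0)$ and $p(h_L)$ exceed $p(a^{rs})$. So truthful candidates hold neither $h_0$ nor $h_L$. Also, $\mu_{rs}>0$ implies $p(w^s_*)>p(v^r_*)$ by (5.4). In view of (5.8),
$$\mu_{rs}>0\ \Longrightarrow\ \theta(v^r_*)\ge\theta(w^s_*).\tag{5.11}$$

*Step 4: The true profile.* Here $\lambda=0$, and then (5.9) and (5.11) give $\mu=0$. Our candidate holds only $a^{11}$ and $z$, and $\theta(a^{11})=0.02+o(1)$.

*Step 5: The misreport.* If she holds $h_0$, then $p(c^{11})>p(h_0)$, and $\lambda_{11}=1$ by (5.3) and (5.10). Otherwise, since she does not envy the agents with list $(h_0)$, we have $2\lambda_{11}=x_P(c^{11})\ge T(h_0)$. In both cases $\lambda_{11}\ge0.25-o(1)$.

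Suppose that $\mu_{11}<0.04$. If $\mu_{1s}>0$ for some $s\ne1$, then $\theta(v^1_*)\ge\theta(w^s_*)\ge0.1-o(1)$. If not, (5.9) gives $\theta(v^1_*)\ge0.11-o(1)$. The same argument applies to $w^1_*$, so
$$\theta(v^1_*)\ge0.1-o(1),\qquad\theta(w^1_*)\le-0.1+o(1).\tag{5.12}$$
By (5.9) and (5.12), each of $\sum_s\mu_{1s}$ and $\sum_r\mu_{r1}$ is at most $0.8+o(1)$. By (5.9) and (5.11), $\mu_{rs}=0$ when $r\ne1$ and $s\ne1$. Hence $\sum\mu_{rs}<2$.

On the other hand, (5.9) and (5.12) give $T(a^{11})<T(v^1_*)$ and $T(w^1_*)<T(h_L)$. Then $\langle p,\psi^{11}\rangle>0$ by (5.8), which contradicts (5.4).

Therefore $\mu_{11}\ge0.04$ and $\theta(a^{11})\ge0.06-o(1)$. Our candidate does not envy the other candidates of $(1,1)$, so she receives one of $c^{11},h_0,a^{11}$ with probability at least $T(a^{11})$. Comparison with Step 4 completes the proof. □

(Proof of Theorem 5.1) Put $L=\lfloor10^{-4}/\varepsilon\rfloor$, which is large if $\varepsilon_0$ is small. Then $0.03\omega\ge2\varepsilon$ and $5L^2\le m$. Take $\lfloor m/(5L^2)\rfloor\ge m/(10L^2)$ blocks. Add goods with zero supply, ranked below $z$ by everyone, until there are $m$ goods. Each block has $100L^4$ candidates, so there are at least $10mL^2\ge10^{-8}m/\varepsilon^2$ candidates in all.

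Let $\gamma=\varepsilon/5$. Give a candidate the utilities $1,\,1-\gamma,\,1-2\gamma,\,1-3\gamma$ on her list, $2\gamma$ on $z$, and decreasing values in $[0,\gamma]$ on the rest. This utility is $\gamma$-separated.

Let $T$ and $T'\ge T+2\varepsilon$ be her probabilities of her true list before and after the misreport of Lemma 5.3. Her gain is at least
$$(1-5\gamma)T'-(1-2\gamma)T\ge2\varepsilon-5\gamma=\varepsilon.\qquad\square$$

## 6. Randomized Mechanism

### 6.1. Lotteries

By the integrality of network flows, every random assignment $P$ is realized by a lottery over deterministic assignments that use $\lfloor x_P(e)\rfloor$ or $\lceil x_P(e)\rceil$ copies of each good $e$ (see [5]). If $\Omega$ is the base polytope of a matroid or an integral polymatroid, the lottery can be chosen so that every realized supply lies in $\Omega$ [10, 11].

This is not possible in general. Let $n=2$ and let $\Omega$ be the segment between $\chi_a+\chi_b$ and $\chi_c+\chi_d$. The rows $\frac12(\chi_a+\chi_b)$ and $\frac12(\chi_c+\chi_d)$ cannot be realized with supplies in $\Omega$.

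With free disposal, however, we can have exact feasibility at a small cost. Given an equilibrium $P$, multiply each nonzero column $e\ne z$ by $\lfloor x_P(e)\rfloor/x_P(e)$, and give the probability removed from each row to $z$. Call the result $P^\circ$, and let $\ell_i$ be the probability moved in row $i$.

**Theorem 6.1:** *Suppose that $\Omega$ has free disposal. Then $P^\circ$ is realized by deterministic assignments whose supplies lie in $\Omega$, and $\sum_i\ell_i<m$. Under the mechanism that outputs $P^\circ$, at most $5m/\varepsilon^2$ agents at any profile have a gain of $\varepsilon$ or more.*

(Proof) The vector $x_{P^\circ}$ is integral and lies in $\Omega$, and each column loses less than one unit. This proves the first sentence.

Consider a misreport of agent $i$. In Section 4.1 we saw that $\hat e(t)$ is at least as good as both $e'(t)$ and $z$. So her utility after rounding is still at most $\langle u_i,\hat P_i\rangle$. Her truthful utility is at least $\langle u_i,P_i\rangle-\ell_i$. Hence the misreport gains her at most $\eta_i+\ell_i$.

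The proof of (4.8) applies to any choice of misreports. For the set $S$ of agents who gain at least $\varepsilon$ we thus get $\varepsilon|S|\le\sqrt{3m|S|}+m$. We may assume $\varepsilon\le1$. Then $\beta=\varepsilon^2|S|/m$ satisfies $\beta\le\sqrt{3\beta}+1$, so $\beta<5$. □

The matrix $P^\circ$ need not be exactly efficient or envy-free. Its rows are within an average total variation distance $m/n$ of an assignment that is both.

### 6.2. Computing an equilibrium

Suppose that $\Omega=\{x\mid Ax\le b\}$ is given explicitly with rational data. As in the setting of [16], an equilibrium can be found by convex optimization. Minimize
$$\sum_i\tfrac12\big(1+\|P_i\|_i^2\big)-\sum_i\alpha_i+\langle b,y\rangle$$
over random assignments $P$, vectors $\alpha\in\mathbb R^N$, and $y\ge0$, subject to
$$\alpha_i-(A^{\mathsf T}y)(e)\le P_i(U_i(e))\qquad(\forall i\in N,\ \forall e\in E).$$
By (3.1) and linear programming duality, the minimum for a fixed $P$ equals $\max_Q\sum_i\langle\Gamma_iP_i,P_i-Q_i\rangle$, where $Q$ ranges over the random assignments. This value is nonnegative and vanishes exactly at equilibria. The problem is a convex quadratic program, so it is solvable in polynomial time [14].

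## 7. Concluding Remarks

Convexity of the set of expected supplies suffices to combine exact ordinal efficiency and envy-freeness with a gain below $\varepsilon$ for all but $O(m/\varepsilon^2)$ agents. The mechanism that achieves this agrees with that of [10] on matroids. For small $\varepsilon$ and $m\ge\varepsilon^{-2}$, the order of the bound is optimal.

Two questions remain. First, our lower bound needs $m$ to grow as $\varepsilon$ decreases, and we do not know the optimal dependence on $\varepsilon$ for fixed $m$. Second, bundles of items can be treated as goods, but then $m$ counts the bundles. It would be useful to know whether a bound in terms of the number of items is possible.
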